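# Admissible Set Estimators with Exact Coverage

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Confidence sets, Decision theory, Admissibility, Bayes estimation, Nonlinear Perron–Frobenius theory.

*AMS Subject Classification:* Primary 62C15; Secondary 62C07, 62F25, 47H07.

## Summary

A confidence set is *exact* if its coverage probability takes the same value γ at every parameter. We ask which exact sets, randomized or not, are admissible when the loss is a weight times the size of the set, plus the indicator of noncoverage.

Suppose that the parameter space has finite volume and that the distributions have a common support. For every level and every strictly increasing concave size function, some weight then admits an exact admissible set. If size is volume and the model is regular, there is exactly one such set and exactly one such weight. Regular models include the binomial, and continuous exponential families with compact parameter sets. The set and the weight solve a nonlinear eigenvalue problem and are obtained by a convergent iteration.

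For an unrestricted p-variate normal mean with known variance, and with size again equal to volume, the usual ball is the only possible exact admissible set. Hence there is one such set when p ≤ 2 and none when p ≥ 3.

## 1. Introduction

A set estimator C of a parameter θ can be judged in two ways. The confidence approach fixes the coverage probability and chooses among the many sets that have it, usually by invariance or unbiasedness. The decision-theoretic approach uses a loss, such as the *linear loss*

$$L(\theta,C)=a\,\mathrm{vol}(C)+\mathbb I(\theta\notin C),\qquad a>0,\tag{1.1}$$

or, with a *size function* S,

$$L(\theta,C)=a\,S(\mathrm{vol}(C))+\mathbb I(\theta\notin C).\tag{1.2}$$

The second approach leaves the weight a and the prior to be chosen, and it promises nothing about coverage.

Casella, Hwang and Robert (1992, 1993) studied these losses after Berger's observation that Student's interval is inadmissible under (1.1). Their 1992 paper argues that losses should replace criteria borrowed from testing. It asks whether complete class theorems exist for sets, how a loss is related to the coverage it produces, and how the constant in the loss is to be determined.

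We impose both requirements at once: the set must be exact, and it must be admissible for *some* weight. In regular models of finite volume and under (1.1), this determines the set, the weight and the prior. The situation resembles the Lehmann–Scheffé theorem, with exact coverage in the place of unbiasedness.

The closest earlier work is of three kinds.

* Pratt (1961) minimized prior expected volume subject to coverage; see also Evans, Hansen and Stark (2005) and Yu and Hoff (2018). Every prior gives such a constrained solution. We look for a prior whose solution remains optimal when the constraint is removed.
* Meeden and Vardeman (1985) related Bayes sets to admissibility. Brown and Cohen (1995) obtained complete classes of monotone procedures in one-parameter families.
* Müller and Norets (2016) proved that on a finite parameter space some prior turns credible sets into confidence sets. Duanmu, Roy and Smith (2020) did so on compact spaces for perturbed credible regions. These are existence theorems for sets of fixed posterior probability. The Bayes sets of (1.1) fix the posterior *density* at the boundary instead. This makes the problem order preserving, and uniqueness and convergence follow from that property.

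Section 2 shows that, in finite volume, an exact set is admissible if and only if it is Bayes. Section 3 shows that every level is attained. Section 4 proves uniqueness in regular models, and shows that it can fail for nonlinear S. Section 5 treats the normal mean on the whole space.

## 2. Decision Theory

Let Θ be a Borel subset of a Euclidean space. Volume is a nonzero σ-finite measure λ on Θ, and Ω = λ(Θ). The observation X takes values in a Polish space 𝒳. It has a jointly measurable density $f_\theta(x)=f(x|\theta)$ with respect to a σ-finite measure μ. **Throughout, f > 0 almost everywhere for λ×μ.** We write ‖·‖ for L¹ norms.

A size function is continuous, concave and strictly increasing on [0,∞), with S(0) = 0. Examples are S(v) = v and the rational size v/(b+v). When Ω = ∞ we consider only S(v) = v.

A set estimator is a measurable function φ: 𝒳×Θ → [0,1]. It reports the set {θ : φ(x,θ) > U}, where U is uniform on (0,1). Following Joshi (1969), we identify estimators that agree almost everywhere. They form a convex set Φ, which is compact and metrizable in the weak* topology of $L^\infty(\lambda\times\mu)$. With $\varphi_x=\varphi(x,\cdot)$, the risk under (1.2) is

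$$R(\theta,\varphi)=a\,E_\theta\bar S(\varphi_X)+1-E_\theta\varphi(X,\theta),\qquad \bar S(\psi)=\int_0^1S(\lambda\{\psi>u\})\,du .$$

For the linear loss, $\bar S(\psi)=\int\psi\,d\lambda$.

As in Casella, Hwang and Robert (1992), φ is *admissible* if R(θ,φ′) ≤ R(θ,φ) for almost all θ implies equality for almost all θ. Fix γ ∈ (0,1) and put α = 1−γ. We call φ *exact* if $E_\theta\varphi(X,\theta)=\gamma$ for almost all θ. Setting φ = γ on the exceptional set makes this hold for all θ.

### 2.1. Bayes Estimators

The functional $\bar S$ is the extension of Lovász (1983). Part (i) below shows that no other method of randomization has smaller risk.

**Lemma 2.1.** *Let Ω < ∞, and let s > 0 be the left derivative of S at Ω.*

*(i) $\bar S$ is convex. Any random set C with inclusion probabilities ψ satisfies $E\,S(\lambda(C))\ge\bar S(\psi)$.*

*(ii) If ψ ≤ ψ′, then $s\|\psi'-\psi\|\le\bar S(\psi')-\bar S(\psi)\le S(\|\psi'-\psi\|)$.*

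**Proof.** On [0,Ω], S is a positive mixture of the functions min(v,t). For such a function,

$$\bar S(\psi)=\min_{0\le c\le1}\Big\{ct+\int(\psi-c)^+d\lambda\Big\}.$$

The expression in braces is jointly convex in (c,ψ), so (i) follows by Jensen's inequality. For (ii), apply s(v′−v) ≤ S(v′)−S(v) ≤ S(v′−v) to the volumes of the level sets. Then integrate over u and use Jensen's inequality again. □

A *prior* is a nonzero function π ≥ 0 on Θ, integrable except where stated in Section 5. Its marginal $m_\pi=\int f_\theta\,\pi(\theta)\,d\lambda$ is positive almost everywhere. The Bayes risk is

$$r(\pi,\varphi)=a\int m_\pi(x)\bar S(\varphi_x)\,d\mu+\iint\pi f\,(1-\varphi)\,d\lambda\,d\mu .$$

It is convex in φ and lower semicontinuous on Φ. For Ω < ∞, this holds because it is convex and continuous under convergence in measure. For Ω = ∞, the first term is a supremum of continuous linear functionals.

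The *regret* is ρ(π,φ) = r(π,φ) − min r(π,·), and φ is Bayes for π if the regret is zero. When Ω < ∞, a Bayes estimator satisfies

$$\pi f\ge a\,s\,m_\pi\quad\text{almost everywhere on }\{\varphi>0\}.\tag{2.1}$$

Otherwise, by Lemma 2.1(ii), setting φ to zero where (2.1) fails would lower the Bayes risk.

For the linear loss, ρ(π,φ) = ∫G dλ, where

$$G(\theta)=\int\Big[\varphi\,(am_\pi-\pi f)^++(1-\varphi)(\pi f-am_\pi)^+\Big]d\mu .\tag{2.2}$$

Thus φ is Bayes exactly when it equals 1 where $\pi f>am_\pi$ and 0 where $\pi f<am_\pi$.

### 2.2. Admissible Estimators

We need a form of the necessary condition of Stein (1955).

**Lemma 2.2.** *Let φ be admissible, with risk finite almost everywhere, and let 0 < λ(B) < ∞. There are priors $\pi_n$ with $\int_B\pi_n\,d\lambda=1$ and $\rho(\pi_n,\varphi)\to0$.*

**Proof.** Fix ε > 0. For priors with r(π,φ) < ∞, put

$$F_\pi(\varphi')=r(\pi,\varphi')-r(\pi,\varphi)+\varepsilon\int_B\pi\,d\lambda .$$

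If some φ′ made every $F_\pi$ nonpositive, then $R(\cdot,\varphi')\le R(\cdot,\varphi)-\varepsilon\mathbb I_B$ almost everywhere, contrary to admissibility. By compactness, there are already finitely many priors $\pi^1,\dots,\pi^k$ for which no such φ′ exists.

The set of $z\in\mathbb R^k$ with $z_i\ge F_{\pi^i}(\varphi')$ for some φ′ and all i is closed and convex, and it excludes 0. Strict separation gives a nonnegative combination π of the $\pi^i$ such that $F_\pi(\varphi')>0$ for every φ′ of bounded risk. We may take φ′ to be Bayes for π, since under the linear loss the Bayes set has volume at most 1/a. This gives $\rho(\pi,\varphi)<\varepsilon\int_B\pi\,d\lambda$. Now rescale π. □

**Theorem 2.3.** *Let Ω < ∞. An exact estimator is admissible under (1.2) if and only if it is Bayes for a prior probability density. Any such density is positive almost everywhere.*

**Proof.** If φ is exact and Bayes for π, then (2.1) and γ > 0 show that π > 0 almost everywhere. Hence φ is admissible.

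Conversely, apply Lemma 2.2 with B = Θ. Compare φ with the estimator that equals 1 for θ ∈ A and agrees with φ elsewhere. Lemma 2.1(ii) gives

$$\alpha\int_A\pi_n\,d\lambda\le a\,S(\lambda(A))+\rho(\pi_n,\varphi).\tag{2.3}$$

The sequence $\pi_n$ is therefore uniformly integrable, and a subsequence converges weakly in L¹ to a probability density π. All risks are bounded, so r(π,φ) ≤ r(π,φ′) for every φ′. □

## 3. Levels Attained by Bayes Sets

The results of this section require no continuity of the model and no compactness of Θ.

**Theorem 3.1.** *Let Ω < ∞. For every size function S and every γ ∈ (0,1), there are a weight a > 0 and an exact estimator of level γ that is admissible under (1.2).*

The proof is given in the Appendix. For the linear loss, the weight is almost determined by the level.

**Theorem 3.2.** *Let Ω < ∞. Suppose that exact estimators of levels γ < γ′ are admissible under (1.1) with weights a and a′, respectively. Then a ≥ a′. Consequently the weight is unique for all but countably many levels.*

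**Proof.** Suppose that a < a′. Let π and π′ be the priors given by Theorem 2.3, and put ε = γ′−γ. For c > 0 let w = (π−cπ′)⁺, so that $m_\pi\le c\,m_{\pi'}+m_w$. For almost every θ, the three events

$$\pi f\le am_\pi,\qquad a'm_{\pi'}\le\pi'f,\qquad m_w\le2\|w\|f/\varepsilon$$

have $P_\theta$-probabilities at least 1−γ, γ′ and 1−ε/2. The last bound is Markov's inequality. The events therefore intersect, and

$$\pi(\theta)\le\frac a{a'}\,c\,\pi'(\theta)+\frac{2a}\varepsilon\|w\|.\tag{3.1}$$

It follows that ‖w‖ ≤ (2a/ε)‖w‖ λ{π > cπ′}. Since π′ > 0 and Ω < ∞, this forces w = 0 for large c. Thus c* = ess sup π/π′ is finite. Taking c = c* in (3.1) gives c* ≤ (a/a′)c*, a contradiction.

For the last assertion, note that the open intervals spanned by the weights of different levels are disjoint. □

The treatment of w imitates the maximum principle for domains of small volume; see Berestycki, Nirenberg and Varadhan (1994).

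## 4. Relations Between the Loss and the Level

### 4.1. Regular Models

In this section Ω < ∞. Except in Example 4.3, the loss is linear. Define

$$T\pi(\theta)=\inf\{t:P_\theta(m_\pi(X)\le t\,f(X|\theta))\ge\gamma\}.\tag{4.1}$$

The operator T is positively homogeneous, and $m_\pi\le m_{\pi'}$ implies Tπ ≤ Tπ′. By Markov's inequality, Tπ ≤ ‖π‖/α.

We call the model *regular at level γ* if it satisfies (N) and one of (C) and (D).

* **(C)** Θ is compact, 𝒳 is connected, μ is positive on nonempty open sets, and f is jointly continuous and positive.
* **(D)** 𝒳 is finite, μ is counting measure, and $\lambda\{\theta:P_\theta(A)=\gamma\}=0$ for every A ⊂ 𝒳.
* **(N)** For μ×μ-almost every pair x ≠ y, the function θ ↦ f(x|θ)/f(y|θ) takes each value only on a λ-null set.

Condition (N) holds for an exponential family if X is the natural sufficient statistic and λ is absolutely continuous in the natural parameter.

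Under (C) or (D), for almost every θ, the variable $Y=m_\pi(X)/f(X|\theta)$ has only one *γ-quantile*. By this we mean a number t with $P_\theta(Y<t)\le\gamma\le P_\theta(Y\le t)$. Under (C) the reason is that Y is continuous on a connected space, so its law has an interval as support. Under (D), two quantiles would produce a set A with $P_\theta(A)=\gamma$.

It follows from (2.2) that π has an exact Bayes estimator for the weight a if and only if

$$\pi=a\,T\pi\quad\text{almost everywhere}.\tag{4.2}$$

We analyse (4.2) by the order methods of Krein and Rutman (1948) and Birkhoff (1957).

**Lemma 4.1.** *Assume (C) or (D), and let π and π′ be priors. Then Tπ is bounded away from 0 and ∞. If π ≤ π′ and π ≠ π′, then ess sup Tπ/Tπ′ < 1.*

**Proof.** Under (D), we have $T\pi\ge\min_xm_\pi(x)>0$. The second hypothesis gives $m_\pi<m_{\pi'}$ at each of finitely many points. Hence $m_\pi\le(1-\delta)m_{\pi'}$ for some δ > 0, and Tπ ≤ (1−δ)Tπ′.

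Under (C), extend T to probability measures Π on Θ. Suppose that $\Pi_j\to\Pi$ weakly and $\theta_j\to\theta$. The marginals converge pointwise, and $f_{\theta_j}\to f_\theta$ both pointwise and in L¹. The laws of the corresponding variables Y therefore converge, and so do their unique quantiles. Thus (Π,θ) ↦ TΠ(θ) is continuous and positive on a compact space.

It remains to exclude Tπ(θ) = Tπ′(θ) = t. Since $m_\pi<m_{\pi'}$ everywhere, the closed set $A'=\{m_{\pi'}\le tf_\theta\}$ lies in the open set $A=\{m_\pi<tf_\theta\}$. Also $P_\theta(A')\ge\gamma\ge P_\theta(A)$. So A∖A′ is open and null, hence empty. Then A is both open and closed and has probability γ, which contradicts connectedness. □

**Lemma 4.2.** *Assume (C) or (D). Let π and π′ be probability densities with π ≤ aTπ and π′ ≥ a′Tπ′. Then a′ ≤ a. If a′ = a, then π = π′.*

**Proof.** Let c = ess sup Tπ/Tπ′, which is positive and finite. Then

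$$\pi\le a\,T\pi\le ac\,T\pi'\le(a/a')\,c\,\pi' .$$

Applying T gives c ≤ (a/a′)c, so a′ ≤ a. If a′ = a, then π ≤ cπ′ while ess sup Tπ/T(cπ′) = 1. Lemma 4.1 gives π = cπ′, and c = 1 by normalization. □

**Theorem 4.3.** *Let Ω < ∞ and let the model be regular at level γ. Equation (4.2) has exactly one solution $(a_\gamma,\pi_\gamma)$ in which $\pi_\gamma$ is a probability density. Moreover:*

*(i) Exactly one exact estimator $\varphi_\gamma$ of level γ is admissible under some linear loss. It is admissible only for the weight $a_\gamma$, and it is Bayes for $\pi_\gamma$.*

*(ii) Under (1.1), an admissible estimator with coverage at least γ almost everywhere exists if and only if $a\le a_\gamma$.*

*(iii) From any prior $\pi_0$, the iterates $\pi_{j+1}=T\pi_j/\|T\pi_j\|$ satisfy $\pi_j/\pi_\gamma\to1$ in $L^\infty(\lambda)$. For j ≥ 1,*

$$\operatorname{ess\,inf}\frac{\pi_j}{T\pi_j}\le a_\gamma\le\operatorname{ess\,sup}\frac{\pi_j}{T\pi_j},\tag{4.3}$$

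*and both bounds converge to $a_\gamma$.*

**Proof.** A solution of (4.2) exists by Theorems 3.1 and 2.3. It is unique by Lemma 4.2.

(i) By Theorem 2.3, an exact admissible estimator must have weight $a_\gamma$ and be Bayes for $\pi_\gamma$. It is therefore determined outside the set of ties, $\{\pi_\gamma f=a_\gamma m_{\pi_\gamma}\}$.

If x and y are both ties at θ, then $f(x|\theta)/f(y|\theta)=m_{\pi_\gamma}(x)/m_{\pi_\gamma}(y)$. By (N) and Fubini's theorem, for almost every θ the ties form either a null set or a single atom, up to a null set. In the second case, exactness determines the value of the estimator at that atom.

(ii) If $a\le a_\gamma$, the set $\{\pi_\gamma f\ge am_{\pi_\gamma}\}$ has coverage at least γ. It is Bayes for a positive prior, hence admissible.

Conversely, let φ be admissible with coverage at least γ. Take probability densities $\pi_n$ from Lemma 2.2, and let $G_n$ be the functions (2.2). The family $\{f_\theta\}$ is totally bounded in L¹(μ), so its closed convex hull is compact. Along a subsequence, $m_{\pi_n}\to\bar m$ in L¹ and almost everywhere, and $G_n\to0$ almost everywhere.

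Put $\pi=\liminf\pi_n$. Fatou's lemma gives ‖π‖ ≤ 1 and $m_\pi\le\bar m$. At each θ, pass to a subsequence that realizes the lower limit in (2.2). This gives

$$\pi f\ge a\bar m\ge a\,m_\pi\quad\text{almost everywhere on }\{\varphi>0\}.\tag{4.4}$$

We claim that π ≠ 0. Divide Θ into finitely many cells, on each of which $\|f_\theta-f_{\theta'}\|\le\gamma/2$. For θ in a cell B,

$$E_\theta\|\varphi_X\|\ge\int_BE_\theta\varphi(X,\theta')\,d\lambda(\theta')\ge\gamma\lambda(B)/2 .$$

Hence $E_\theta\|\varphi_X\|$ is essentially bounded away from zero. Averaging over $\pi_n$ and taking the limit gives $\int\bar m(x)\|\varphi_x\|\,d\mu>0$. By (4.4), π ≠ 0.

Now (4.4) and the coverage bound imply π ≥ aTπ. After normalizing π, Lemma 4.2 gives $a\le a_\gamma$.

(iii) The bounds (4.3) follow from Lemma 4.2. For convergence we use the argument of Edelstein (1962), with Hilbert's projective metric

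$$d(\pi,\pi')=\operatorname{ess\,sup}\log(\pi/\pi')-\operatorname{ess\,inf}\log(\pi/\pi').$$

By Lemma 4.1, d(Tπ,Tπ′) < d(π,π′) whenever 0 < d(π,π′) < ∞. Thus $d(\pi_j,\pi_\gamma)$ is finite for j ≥ 1 and decreases to a limit δ.

The sequence $\log\pi_j$ has a uniformly convergent subsequence. Under (C), this follows from the joint continuity proved in Lemma 4.1. Under (D), the vectors $\log m_{\pi_j}$ are bounded, and $|\log T\pi-\log T\pi'|\le\max_x|\log m_\pi-\log m_{\pi'}|$.

A limit point π* satisfies $d(\pi^*,\pi_\gamma)=\delta=d(T\pi^*,\pi_\gamma)$, so δ = 0. Since all these functions are probability densities, $\pi_j/\pi_\gamma\to1$ uniformly. By monotonicity $T\pi_j/T\pi_\gamma\to1$ uniformly as well, so both bounds in (4.3) converge to $a_\gamma$. □

Part (ii) gives a way to choose the weight. The number $a_\gamma$ is the highest price of volume at which admissibility is compatible with confidence level γ.

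### 4.2. Examples

**Example 4.1.** Let X ~ Binomial(n,θ), with length as volume on [0,1]. Condition (N) holds. So does (D), at every level, because the polynomial $P_\theta(A)$ is constant only when A is trivial. Theorem 4.3 therefore applies for every n and γ.

Casella, Hwang and Robert (1992, Example 2.3) observed that their Bayes intervals differ from the shortest unbiased intervals of Blyth and Hutchinson (1960). In fact the unbiased intervals are inadmissible under (1.1) for every n, γ and a. For small θ, the unbiased test accepts only at x = 0 and x = 1, with probabilities

$$\gamma(1-n\theta)(1-\theta)^{-n}\quad\text{and}\quad\gamma(1-\theta)^{1-n}.$$

Both lie in (0,1), whereas $\varphi_\gamma$ randomizes at no more than one x for almost every θ.

For n = 1 and γ ≥ 1/2 the solution is explicit. Uniqueness forces $\pi_\gamma$ to be symmetric, so its marginal is 1/2 at both points. For θ ≥ 1/2, (4.1) equals 1/(2(1−θ)) when θ < γ and 1/(2θ) when θ ≥ γ. Integration gives

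$$a_\gamma=\Big[\log\frac1{2\alpha\gamma}\Big]^{-1}.$$

Under the loss "length plus noncoverage", the largest confidence coefficient of an admissible estimator is therefore $(1+\sqrt{1-2/e})/2\approx0.757$.

**Example 4.2.** Let $X\sim N_p(\theta,I)$, with θ restricted to a compact set of positive Lebesgue measure. Conditions (C) and (N) hold for Lebesgue volume. So at every level and in every dimension there is exactly one exact set that is admissible under a linear loss.

**Example 4.3.** Uniqueness can fail for the rational size. Let Θ = [0,1] with Lebesgue measure, let 𝒳 = {−1,0,1}, and put

$$f(x|\theta)=\tfrac13\big[1+\tfrac x2(\theta-\tfrac12)\big].$$

This model is regular for γ ∉ {1/3, 2/3}. Take S(v) = v/(1+v), a = 2 and the uniform prior. The posterior density is within 1/4 of 1. A set of length v therefore has posterior probability at most

$$v+\tfrac14\min(v,1-v)\le\frac{2v}{1+v}.$$

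Hence both ∅ and Θ are Bayes actions at every x. For small |t|, put φ(±1,θ) = γ+t and φ(0,θ) = γ−2t. All of these estimators are exact and admissible.

## 5. The Normal Case

Let $X\sim N_p(\theta,I)$, with $\Theta=\mathbb R^p$, Lebesgue volume and the linear loss. Let g ≤ 1 be the density of $Z\sim N_p(0,I)$. Choose c with P(|Z| ≤ c) = γ, and let $a_0$ be the value of g on the sphere |z| = c. The usual ball is $\varphi^0=\mathbb I(|x-\theta|\le c)$.

Hwang and Casella (1982) dominated $\varphi^0$ by sets whose coverage varies with θ. The next theorem shows that for p ≥ 3 every admissible set has nonconstant coverage, apart from the trivial levels 0 and 1.

**Theorem 5.1.** *If an exact estimator φ of level γ ∈ (0,1) is admissible under (1.1), then $a=a_0$ and $\varphi=\varphi^0$. Consequently, for p ≤ 2 the usual ball is the only exact estimator that is admissible under a linear loss. For p ≥ 3 there is no such estimator.*

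In the two lemmas below, a prior may be improper, provided that its marginal $m=m_\pi$ is finite everywhere. We retain the definitions (2.2) and (4.1), and put ρ = ∫G dθ. Quantiles are unique, as under (C). The letter K denotes constants that depend only on p, γ and a, and B(x,r) denotes a closed ball.

**Lemma 5.2.** *If φ is exact, then*

$$m(x)\le K\,(m(x')+\rho)\quad\text{for }|x-x'|\le1.\tag{5.1}$$

*If also m(0) = 1 and ρ ≤ 1, then for almost every θ,*

$$\pi(\theta)\le Ke^{K|\theta|}+K\,G(\theta).\tag{5.2}$$

**Proof.** Choose R with P(|Z| > R) ≤ min(α,γ)/2. For almost every θ,

$$\int_{B(\theta,R)}\varphi f\,dx\ge\gamma/2,\qquad\int_{B(\theta,R)}(1-\varphi)f\,dx\ge\alpha/2 .\tag{5.3}$$

By (2.2), $a\int\varphi\,m\,dx\le\pi(\theta)+G(\theta)$. Since f ≤ 1, the first inequality in (5.3) yields a point y ∈ B(θ,R) with m(y) ≤ K(π(θ)+G(θ)).

Put $L=\sqrt p\,(R+2)$. For each of the 2p signed coordinate vectors e, choose $\theta_e\in B(x+Le,1)$ at which π+G does not exceed its average over that ball. Let $y_e$ be the corresponding point y.

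Every unit vector w satisfies $w\cdot e\ge1/\sqrt p$ for some e, and then $w\cdot(y_e-x)>0$. So x lies in the convex hull of the $y_e$. The function $y\mapsto m(y)e^{|y-x|^2/2}$ is a mixture of exponentials and hence convex. Therefore

$$m(x)\le K\max_em(y_e)\le K\Big(\int_{B(x,L+1)}\pi\,d\theta+\rho\Big)\le K\,(m(x')+\rho).$$

This is (5.1). When m(0) = 1 and ρ ≤ 1, iterating it gives $m(x)\le Ke^{K|x|}$. Finally, (2.2) and the second inequality in (5.3) give

$$\tfrac\alpha2\,\pi(\theta)\le a\int_{B(\theta,R)}m\,dx+G(\theta),$$

which proves (5.2). □

The next lemma is a nonlinear version of the theorem of Choquet and Deny (1960). Its proof adapts the extremal argument used for such theorems.

**Lemma 5.3.** *If a prior satisfies π = aTπ, then $a\le a_0$. If $a=a_0$, then π is constant.*

**Proof.** Let $\mathcal S_0$ be the set of solutions with m(0) = 1. It is invariant under translation followed by renormalization. Each solution has an exact estimator with G = 0, so $\pi\le Ke^{K|\theta|}$ by (5.2).

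Give $\mathcal S_0$ the weak* topology of the bounded functions $\pi e^{-K|\theta|}$. Along a convergent sequence the marginals converge pointwise, and hence so do the quantiles Tπ. The limit is thus again a solution, and $\mathcal S_0$ is compact.

Let $h_1,h_2,\dots$ be dense in $\mathbb R^p$, with $h_1$ arbitrary. Inductively, let $M_j$ be the maximum of $m(h_j)$ over $\mathcal S_{j-1}$, and let $\mathcal S_j$ be the compact set of maximizers.

Suppose that $\mathcal S_{j-1}$ is translation invariant, and let $\pi\in\mathcal S_j$. Then $m(x+h_j)\le M_j\,m(x)$ for all x. Applying aT gives $\pi(\theta+h_j)\le M_j\,\pi(\theta)$. Since $m(h_j)=M_j\,m(0)$ and g > 0, equality holds almost everywhere. Thus $m(x+h_j)=M_j\,m(x)$ for all x, and $\mathcal S_j$ is translation invariant too.

A member of $\bigcap_j\mathcal S_j$ satisfies m(x+y) = m(x)m(y), by continuity. So $m(x)=e^{b\cdot x}$ for some b, with $e^{b\cdot h_1}=M_1$. Let $q_b$ be the γ-quantile of 1/g(Z+b). Then

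$$\pi(\theta)=a\,T\pi(\theta)=a\,q_b\,e^{b\cdot\theta-|b|^2/2}.$$

The marginal of the right side is $a\,q_b\,e^{b\cdot x}$, so $a\,q_b=1$.

For b ≠ 0, the variable |Z+b| is strictly stochastically larger than |Z|. Hence $q_b\ge1/a_0$, with equality only at b = 0. This gives $a\le a_0$.

If $a=a_0$, then b = 0 and $M_1=1$. Since $h_1$ was arbitrary, every member of $\mathcal S_0$ has m(h) ≤ m(0) for all h. By translation invariance m is constant, and so is π. □

**Proof of Theorem 5.1.** We first check that the risk of φ is finite almost everywhere. Suppose that it is infinite on a set N of positive measure, and delete N from every reported set. This strictly lowers the risk outside N and cannot raise it on N. If the complement of N is null, the new risk is 1. In either case φ is dominated.

Apply Lemma 2.2 with B the unit ball, and write $m_n$, $G_n$ and $\rho_n$ for the associated quantities. The numbers $m_n(0)$ are bounded below. We may therefore rescale so that $m_n(0)=1$, and still have $\rho_n\to0$.

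*Step 1: $a\ge a_0$.* Suppose that $a<a_0$. Choose r > c such that the value $a_1$ of g at radius r exceeds a, and put ε = P(|Z| ≤ r) − γ > 0. The priors $\pi_n$ are integrable, so $H_n=\sup m_n$ lies in [1,∞).

On B(θ,r) we have $am_n\le(a/a_1)H_nf$, and $\int_{B(\theta,r)}(1-\varphi)f\,dx\ge\varepsilon$. By (2.2),

$$\pi_n(\theta)\le(a/a_1)H_n+G_n(\theta)/\varepsilon .$$

Convolving with g gives $H_n\le(a/a_1)H_n+\rho_n/\varepsilon$. Thus $H_n\to0$, a contradiction.

*Step 2: passage to the limit.* By (5.2), $\pi_n$ is the sum of a function bounded by $Ke^{K|\theta|}$ and a function that tends to zero in L¹. Along a subsequence, $\pi_n$ converges weakly on bounded sets to some π, and $m_n\to m_\pi$ pointwise. In particular $m_\pi(0)=1$. We may also assume that $G_n\to0$ almost everywhere.

For almost every θ, the sequence $\pi_n(\theta)$ is bounded. By Fatou's lemma, each of its limit points t satisfies

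$$\int\big[\varphi\,(am_\pi-tf)^++(1-\varphi)(tf-am_\pi)^+\big]dx=0 .$$

Since φ is exact, t/a is a γ-quantile of $m_\pi/f$, so t = aTπ(θ). Hence $\pi_n\to aT\pi$ almost everywhere. It follows that π = aTπ, and that G = 0 for the pair (π,φ).

*Step 3: identification.* By Step 1 and Lemma 5.3, $a=a_0$ and π is constant. Then G = 0 means that $\varphi=\varphi^0$.

For p ≥ 3, Brown (1966) and Joshi (1967) showed that some recentered ball of radius c has coverage strictly greater than γ at every θ. That ball dominates $\varphi^0$. For p ≤ 2, the admissibility of $\varphi^0$ goes back to Joshi (1969); the Appendix gives a short proof for the present definition. □

## 6. Conclusion

In a regular model of finite volume, a confidence level selects one linear loss, one prior and one exact set. Neither a symmetry of the model nor an unbiasedness condition is needed. For the unrestricted normal mean, the same two requirements characterize the usual ball when p ≤ 2 and are incompatible when p ≥ 3.

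These results have limits. The selected set depends on the measure used for volume, and its posterior probability need not equal γ at each x. Theorem 2.3 is a complete class theorem only among exact estimators. We have not treated nuisance parameters, and the only model of infinite volume that we have solved is the normal. The behaviour of $a_\gamma$ and $\pi_\gamma$ in large samples also remains to be determined.

## References

Berestycki, H., Nirenberg, L. and Varadhan, S. R. S. (1994). The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. *Comm. Pure Appl. Math.* **47**, 47–92.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85**, 219–227.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Blyth, C. R. and Hutchinson, D. W. (1960). Table of Neyman-shortest unbiased confidence intervals for the binomial parameter. *Biometrika* **47**, 381–391.

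Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37**, 1087–1136.

Brown, L. D. and Cohen, A. (1995). Complete classes for confidence set estimation. *Statist. Sinica* **5**, 291–301.

Casella, G., Hwang, J. T. G. and Robert, C. P. (1992). Loss functions for set estimations. Technical Report BU-999-MA, Cornell University.

Casella, G., Hwang, J. T. G. and Robert, C. P. (1993). A paradox in decision-theoretic interval estimation. *Statist. Sinica* **3**, 141–155.

Choquet, G. and Deny, J. (1960). Sur l'équation de convolution μ = μ∗σ. *C. R. Acad. Sci. Paris* **250**, 799–801.

Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

Edelstein, M. (1962). On fixed and periodic points under contractive mappings. *J. London Math. Soc.* **37**, 74–79.

Evans, S. N., Hansen, B. B. and Stark, P. B. (2005). Minimax expected measure confidence sets for restricted location parameters. *Bernoulli* **11**, 571–590.

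Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10**, 868–881.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* **38**, 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40**, 1042–1067.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk* **3**, 3–95.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer, Berlin.

Meeden, G. and Vardeman, S. (1985). Bayes and admissible set estimation. *J. Amer. Statist. Assoc.* **80**, 465–471.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* **111**, 1233–1241.

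Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56**, 549–567.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* **26**, 518–522.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* **105**, 319–335.

## Appendix

**Proof of Theorem 3.1.** We may assume that μ is a probability measure. Since L¹(μ) is separable, there is a set B with λ(B) > 0 on which $\|f_\theta-f_{\theta'}\|\le\gamma/4$.

Take nested finite partitions of Θ that generate its Borel sets, with B a union of cells in each. Discard null cells. Let $\bar f_n$ be the average of f over the cells of the nth partition, and put

$$f_n=(1-1/n)\bar f_n+1/n .$$

By martingale convergence, $f_n\to f$ in L¹(λ×μ). Let $\Phi_n$ consist of the estimators that are constant in θ on these cells.

*Step 1: the finite problem.* The fixed point argument in this step follows the idea of Müller and Norets (2016). Work in the model $f_n$, and let κ(φ) be the vector of coverage probabilities of $\varphi\in\Phi_n$. For a probability density π that is constant on cells, let D(π) be the set of minimizers over $\Phi_n$ of

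$$V(\pi,\varphi)=\int m_\pi\bar S(\varphi_x)\,d\mu\quad\text{subject to}\quad\int\pi\,\kappa(\varphi)\,d\lambda=\gamma .$$

This set is nonempty, convex and compact.

The graph of D is closed. Indeed, suppose that $\pi_j\to\pi$ and that $\varphi_j\in D(\pi_j)$ converges to φ. Then φ is feasible for π. Any φ′ feasible for π becomes feasible for $\pi_j$ when mixed with the constant 0 or 1, with a weight tending to zero. Lower semicontinuity then gives V(π,φ) ≤ V(π,φ′).

Apply Kakutani's theorem to the correspondence

$$(\pi,z)\mapsto\Big\{\pi':\pi'\text{ minimizes }\int\pi'z\,d\lambda\Big\}\times\kappa(D(\pi)),$$

where z ranges over the vectors with entries in [0,1] indexed by the cells. We obtain $\pi_n$ and $\varphi_n\in D(\pi_n)$ such that $\kappa(\varphi_n)\ge\gamma$ on every cell, with equality wherever $\pi_n>0$.

If $\pi_n$ vanished on a cell, deleting that cell from $\varphi_n$ would preserve the constraint and strictly lower V. So $\pi_n>0$, and $\varphi_n$ is exact in the model $f_n$.

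The minimum of $V(\pi_n,\cdot)$ is a convex function of the constraint level. It is zero at level 0 and positive at level γ. It therefore has a positive subgradient $1/a_n$ at γ, and $\varphi_n$ is Bayes within $\Phi_n$ for $\pi_n$ and the weight $a_n$.

*Step 2: bounds.* As in (2.3), every union A of cells satisfies

$$\alpha\int_A\pi_n\,d\lambda\le a_nS(\lambda(A)).\tag{A.1}$$

In particular $a_n\ge\alpha/S(\Omega)$.

For an upper bound, let θ minimize $\pi_n$ on B, and let h be the average of $f_n$ over B. The marginal $m_n$ is at least $\pi_n(\theta)\lambda(B)h$. Also $\|h-f_n(\cdot|\theta)\|\le\gamma/4$, so the event $\{h<f_n(\cdot|\theta)/2\}$ has probability at most γ/2 under $f_n(\cdot|\theta)$.

Since the coverage at θ is γ, there is a set of x of positive measure on which $\varphi_n(x,\theta)>0$ and $h(x)\ge f_n(x|\theta)/2$. The argument for (2.1) applies within $\Phi_n$, and gives on this set

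$$\pi_n(\theta)f_n(x|\theta)\ge a_n\,s\,\pi_n(\theta)\,\lambda(B)\,f_n(x|\theta)/2 .$$

Hence $a_n\le2/(s\lambda(B))$. Applying (A.1) to $A=\{\pi_n>M\}$, which has volume at most 1/M, shows that the $\pi_n$ are uniformly integrable.

*Step 3: the limit.* Along a subsequence, $a_n\to a>0$, $\pi_n\to\pi$ weakly in L¹, and $\varphi_n\to\varphi$ in Φ. The limit π is a probability density. For every Borel set A,

$$\gamma\lambda(A)=\int_A\int\varphi_nf_n\,d\mu\,d\lambda\longrightarrow\int_A\int\varphi f\,d\mu\,d\lambda ,$$

so φ is exact.

By uniform integrability, $\sup_n\iint\pi_n|f_N-f|\,d\mu\,d\lambda\to0$ as N → ∞. For fixed N, the function $f_N(\cdot|\theta)$ takes finitely many values in L¹(μ), so $\int\pi_nf_N\,d\lambda\to\int\pi f_N\,d\lambda$ in L¹(μ). Together these facts give $m_n\to m_\pi$ in L¹(μ).

For $\varphi'\in\Phi_N$ and n ≥ N, Step 1 and exactness give

$$a_n\int m_n\bar S(\varphi_{n,x})\,d\mu+\alpha\le a_n\int m_n\bar S(\varphi'_x)\,d\mu+1-\iint\pi_nf_n\varphi'\,d\lambda\,d\mu .$$

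The right side converges to r(π,φ′). The lower limit of the left side is at least r(π,φ), by lower semicontinuity and the exactness of φ. The union of the $\Phi_N$ is dense in Φ for convergence in measure, so φ is Bayes for π. It is admissible by Theorem 2.3. □

**Admissibility of $\varphi^0$ for p ≤ 2 and $a=a_0$.** We use the method of Blyth (1951). For 0 < ε ≤ 1 and $J=e^{1/\varepsilon^2}$, put

$$\pi(\theta)=(1+|\theta|)^{-\varepsilon}e^{-|\theta|/J},\qquad\omega(\theta)=\frac\varepsilon{1+|\theta|}+\frac1J .$$

Then |∇log π| ≤ ω ≤ 2 and ω(x+z) ≤ (1+|z|)ω(x). It follows that $m_\pi/\pi$ is bounded above and below, uniformly in ε, and that

$$\delta(x,z):=\Big|\frac{\pi(x+z)}{m_\pi(x)}-1\Big|\le K\,\omega(x)\,e^{3|z|}.$$

At θ = x+z, the integrand of (2.2) for $\varphi^0$ is at most $m_\pi(x)\,\delta\,g(z)$. It vanishes unless $|g(z)-a_0|\le\delta\,g(z)\le K\omega(x)$.

When ω(x) is below a fixed small constant, this condition confines z to a shell of volume at most Kω(x). The integral over z is then at most $K\pi(x)\omega(x)^2$. When ω(x) exceeds that constant, the same bound follows by integrating δg directly. Hence, for p ≤ 2,

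$$\rho(\pi,\varphi^0)\le K\int\pi\,\omega^2\,dx\le K\,(\varepsilon+J^{-\varepsilon}),$$

which tends to zero with ε.

Since π → 1 pointwise, Fatou's lemma shows that any φ′ with $R(\cdot,\varphi')\le R(\cdot,\varphi^0)$ has the same risk as $\varphi^0$ almost everywhere. □
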